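# Minimizing symmetric submodular functions: a term-by-term proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Queyranne's theorem: for a submodular function $f$ on a set $V$ of $n\ge 2$ elements, his algorithm finds a nonempty proper subset $A$ minimizing $f[A]+f[V\setminus A]$ with $O(n^3)$ calls to a value oracle. Given an ordering of $V$, one telescoping formula expresses the value of every cut separating the last two elements. For the ordering built by the algorithm, the cut isolating the last element is best in each term of this formula. This comparison replaces the inductive lemma of earlier proofs.

*Keywords:* Symmetric submodular function minimization; Pendent pairs; Maximum adjacency orderings; Minimum cuts

## 1. Introduction

Throughout, $V$ is a set of $n\ge 2$ elements and $f:2^V\to\mathbb R$ is given by a value oracle. We call $f$ *submodular* when

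$$f[A\cup B]+f[A\cap B]\le f[A]+f[B]\qquad\text{for all }A,B\subseteq V. \tag{1}$$

Its *symmetric part* is $s_f[A]=\tfrac12\,(f[A]+f[V\setminus A])$, and $f$ is *symmetric* when $f=s_f$. A subset of $V$ is *nontrivial* if it is neither empty nor all of $V$.

Queyranne [1] showed that, for submodular $f$, a nontrivial minimizer of $s_f$ can be found with $O(n^3)$ oracle calls. His algorithm extends the minimum cut algorithm of Nagamochi and Ibaraki [2], in the form given by Stoer and Wagner [3] and by Frank [4]. It repeatedly orders the elements by a greedy rule and merges the last two. The difficulty is to show that these two form a *pendent pair*: among the cuts that separate them, the one isolating the last element has least value.

Several proofs of this fact are known. Queyranne proves a stronger statement about all prefixes of the ordering, by an induction with two cases. Fujishige [5] gives another proof; we have not consulted its text, and our comparison does not cover it. Rizzi [6] treats a wider class of functions by induction on $n$, merging two of the first three elements. Iwata and Konno [7, Lemma 1 and Theorem 5] prove an inequality for the plain greedy ordering, by an induction with two cases in which the first element is contracted. They then transfer it to Queyranne's ordering by adding a modular function. Xu [8, Lemma 3.1 and Eq. (1)] defines a weight for each element but the last and a family of $n$ slack functions. He proves by induction that the slacks are nonnegative, and combines two of them.

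Our proof compares the two cuts directly. For a graph, it bounds from above the weight of the edges *inside* the two sides. Identity (4) below splits this weight into $n-2$ terms, and the $i$th term is at most the gain of the $i$th greedy step. The same argument works for every submodular $f$. It needs no strengthened statement to carry an induction, no case distinction, and no auxiliary submodular function. Submodularity and the greedy rule are each used once, in the single line (5).

The closest earlier argument is Xu's. Unwinding his induction produces the inequalities (5), so they are implicit in [8]. Our contribution is to write both cuts in the form (4), which makes the weights, the slack functions and the induction unnecessary. Telescoping a submodular function along an ordering goes back to Edmonds' analysis of the greedy algorithm [9]. The algorithm and the merging argument are those of [1–4].

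Section 2 proves the pendent pair property, and Section 3 deduces Queyranne's theorem. Neither uses any outside result. Section 4 records two further consequences of the same comparison.

## 2. Pendent pairs of blocks

The algorithm merges elements, so we work from the outset with a partition $\mathcal P$ of $V$ into $m\ge2$ nonempty *blocks*. A *cut* is a nontrivial union $X$ of blocks, and its *sides* are $X$ and $V\setminus X$. It *separates* two blocks if they lie on different sides. A pair $(T,U)$ of distinct blocks is *pendent* if $s_f[U]\le s_f[X]$ for every cut $X$ separating $T$ and $U$.

For disjoint sets $A,U\subseteq V$, put

$$d[A,U]=f[A]+f[U]-f[A\cup U]. \tag{2}$$

This is the amount saved by joining $U$ to $A$. For the cut function of a graph, it is twice the weight of the edges between $A$ and $U$. If $f$ is submodular, then (1) applied to $A\cup U$ and $W$ gives

$$d[A,U]\le d[W,U]\qquad\text{whenever }A\subseteq W\text{ and }W\cap U=\emptyset. \tag{3}$$

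The following procedure orders the blocks as $S_1,\dots,S_m$, starting from any element $x\in V$. We write $W_i=S_1\cup\dots\cup S_i$. Ties are broken arbitrarily.

**Algorithm** PENDENT-PAIR$[\mathcal P,f,x]$

1. $S_1\leftarrow$ the block containing $x$
2. **for** $i=1$ to $m-1$
3. &emsp;**do** $S_{i+1}\leftarrow$ a block $U$ outside $W_i$ with largest $d[W_i,U]$
4. **return** $(S_{m-1},S_m)$

Maximizing $d[W_i,U]$ is the same as minimizing $f[W_i\cup U]-f[U]$, which is the rule in [1].

The next lemma is an identity, valid for any set function and any ordering of the blocks.

**Lemma 1.** *Let $X$ be a cut separating $S_{m-1}$ and $S_m$. For $1\le i\le m-2$, let $U_i$ be the next block after $S_i$ on the same side as $S_i$, and let $A_i$ be the part of $W_i$ on that side. Then*

$$f[X]+f[V\setminus X]=\sum_{j=1}^{m}f[S_j]-\sum_{i=1}^{m-2}d[A_i,U_i]. \tag{4}$$

**Proof.** The last blocks of the two sides are $S_{m-1}$ and $S_m$, so $U_i$ exists for each $i\le m-2$. Assemble each side from its first block by adding its other blocks in order. The steps, for both sides together, are exactly "join $U_i$ to $A_i$" for $i=1,\dots,m-2$. By (2), such a step raises the value of that side by $f[U_i]-d[A_i,U_i]$. Every block occurs once, either as a first block or as some $U_i$, so summing gives (4). □

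**Theorem 2.** *If $f$ is submodular, then PENDENT-PAIR returns a pendent pair, using $O(m^2)$ oracle calls and $O(m^2)$ other operations.*

**Proof.** Let $X$ be a cut separating $S_{m-1}$ and $S_m$. For $1\le i\le m-2$, we have $A_i\subseteq W_i$, and $U_i$ is a block outside $W_i$. By (3) and Step 3,

$$d[A_i,U_i]\;\le\;d[W_i,U_i]\;\le\;d[W_i,S_{i+1}]. \tag{5}$$

The right-hand side is the $i$th term subtracted in (4) for the cut $S_m$, whose other side is $S_1\cup\dots\cup S_{m-1}$. Hence (4) gives $s_f[X]\ge s_f[S_m]$.

Each of the $m-1$ executions of Step 3 compares fewer than $m$ values of $d$, and each value takes three oracle calls. □

Here and below, as in [1], forming the union of blocks passed to the oracle counts as part of the call.

## 3. From pendent pairs to an optimum set

Queyranne's algorithm records the second block of a pendent pair, merges the pair, and repeats until one block remains.

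**Algorithm** OPTIMAL-SET$[V,f,x]$

1. $\mathcal P\leftarrow\{\{v\}:v\in V\}$
2. **for** $h=1$ to $n-1$
3. &emsp;**do** $(T,U)\leftarrow$ PENDENT-PAIR$[\mathcal P,f,x]$
4. &emsp;&emsp;$C_h\leftarrow U$
5. &emsp;&emsp;replace $T$ and $U$ in $\mathcal P$ by $T\cup U$
6. **return** a set $C_h$ with least $s_f[C_h]$

**Theorem 3** (Queyranne [1, Theorem 3]). *Let $f$ be submodular on a set $V$ of $n\ge2$ elements. Then OPTIMAL-SET returns a set minimizing $s_f$ over the nontrivial subsets of $V$, using $O(n^3)$ oracle calls and $O(n^3)$ other operations. In particular, if $f$ is also symmetric, the set returned minimizes $f$ over these subsets.*

**Proof.** Each $C_h$ is a block of a partition with at least two blocks, so it is nontrivial. Let $X$ be a nontrivial minimizer of $s_f$. It is a union of blocks at the start, but not at the end, when the only block is $V$. Consider the iteration $h$ whose merge destroys this property. Before that merge, $X$ is a cut separating $T$ and $U$. Theorem 2 gives $s_f[C_h]\le s_f[X]$, so the set returned is optimal.

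The $n-1$ iterations take $O(n^2)$ calls and operations each, and Step 6 takes $O(n)$. □

## 4. Related inequalities

In this section $f$ is submodular and $S_1,\dots,S_m$ is the ordering built by PENDENT-PAIR.

First, Theorem 2 implies the stronger statement that carries the induction in [1, Lemma 1]. Let $U$ be a block outside $W_i$, where $1\le i<m$, and let $Z$ be a union of blocks among $S_1,\dots,S_{i-1}$. For the restriction of $f$ to $W_i\cup U$, the sequence $S_1,\dots,S_i,U$ obeys the greedy rule, and $Z\cup U$ separates its last two blocks. Therefore

$$f[W_i]+f[U]\le f[W_i\setminus Z]+f[Z\cup U].$$

Second, the comparison applies to any number of sides. The following bound can also be obtained by summing the inequalities of [8, Lemma 3.1].

**Lemma 4.** *Let $X_1,\dots,X_k$ be a partition of $V$ into nonempty unions of blocks. Let $L$ be the set of indices $i<m$ for which $S_i$ is the last block of its part. Then*

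$$\sum_{l=1}^{k}f[X_l]-f[V]\;\ge\;\sum_{i\in L}d[W_i,S_{i+1}]. \tag{6}$$

**Proof.** For $i<m$ with $i\notin L$, define $A_i$ and $U_i$ as in Lemma 1, with parts in place of sides. Assembling each part in order, and likewise $V$, gives

$$\sum_{l=1}^k f[X_l]=\sum_{j=1}^m f[S_j]-\sum_{i<m,\ i\notin L}d[A_i,U_i],\qquad f[V]=\sum_{j=1}^m f[S_j]-\sum_{i<m}d[W_i,S_{i+1}].$$

Subtract the second equation from the first and apply (5). □

Suppose $2\le k\le m$ and the last $k$ blocks lie in different parts. Then $L=\{m-k+1,\dots,m-1\}$, and (6) holds with equality for the partition $W_{m-k+1},S_{m-k+2},\dots,S_m$. This partition therefore minimizes $\sum_l f[X_l]$ among all partitions into $k$ unions of blocks that keep the last $k$ blocks apart. The case $k=2$ is the pendent pair property.

Our argument relies on the additive form (2) of $d$. We do not claim that it extends to the wider class of functions treated by Rizzi [6].
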